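# Location Privacy by Power Perturbation in Dense Spectrum Sharing: Sharp Thresholds Against Aggregate-RSS Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random power perturbation is a cheap defense against localization from received signal strength (RSS). We determine how long it can protect a dense network. In our model, $N\to\infty$ devices lie uniformly on a torus and share one channel, with powers bounded away from zero. An adversary at a standoff height moves polylogarithmically many sensors that read noisy total power. Let $\nu\ge N^\beta$ be the mean number of devices within one standoff distance, and let the adversary listen for $\exp(4\sqrt{\kappa\nu})$ slots. Without perturbation, each device leaks a bounded amount of information when $\kappa<2$, and almost all devices can be pinpointed when $\kappa>2$. Perturbation redrawn in every slot has the same threshold. Under independent Rayleigh fading no power scheme, however coordinated, does better. Without fading, an arbitrarily small perturbation drawn only once raises the threshold to 3. This is optimal among uncoordinated schemes, and among all schemes if the adversary knows the positions of a suitable vanishing fraction of the devices. Under Rayleigh fading the same defense has threshold 0.**

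***Index Terms*—Spectrum sharing, location privacy, power perturbation, RSS localization, phase transition.**

## I. Introduction

Industrial wireless networks place many devices on the same spectrum, and the position of a device is often sensitive. RSS can be measured passively with simple hardware, which makes it a natural tool for an attacker. A defense that suits small devices is to randomize the transmit power.

Zhang *et al.* [1] built a spectrum access scheme around this defense. Their devices keep redrawing a truncated exponential power reduction, and a learning algorithm limits the resulting loss of throughput. They measure privacy by the mean size of the reduction. This leaves open the question behind their tradeoff: *how much longer must an adversary listen because of the perturbation, and which perturbation is best?*

If a device is heard alone, its power cancels from ratios of simultaneous mean readings. In shared spectrum, however, a power sensor hears a sum over many devices, and each device covers for the others. We study this setting for uniformly placed devices, powers in a fixed interval $[p_0,1]$, and an adversary at height $h$ with polylogarithmically many sensors.

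Write the listening time as $T=\exp(4\sqrt{\kappa\nu})$, where $\nu=\pi h^2N$ grows polynomially in $N$. Table I gives the value of $\kappa$ at which privacy is lost.

**TABLE I. Privacy thresholds.**

| Power scheme | No fading | Rayleigh fading |
|---|---|---|
| No perturbation | 2 | 2 |
| Redrawn independently in every slot | 2 | 2 |
| Drawn once, from a bounded density | 3 | 0 |
| Best of all schemes | 3† | 2 |

†For coordinated schemes, the attack uses $o(N)$ devices of known position. Without them we prove that this entry lies in $[3,4]$.

The contributions are as follows.

- We prove that the information leaked about each device stays bounded up to the threshold, against every adaptive adversary in the model.
- We show that under independent Rayleigh fading an adversary can cancel every power perturbation. This includes perturbations that depend on all positions and on shared secrets.
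- Without fading, we show that a one-time perturbation raises the required listening time to the power $\sqrt{3/2}$, at an arbitrarily small cost in throughput. Under fading the same perturbation acts as a fingerprint and is worse than none.

Section II reviews earlier work and Section III gives the model. Section IV defines the thresholds, and Section V states the theorems. Section VI discusses throughput and scope, and Section VII concludes. The appendices contain the proofs.

## II. Related Work

Power control was proposed as a location defense by Jiang *et al.* [2] and El-Badry *et al.* [3], and was combined with channel selection in [1]. Later physical-layer designs inject fake paths [4] or steer power toward a fake direction [5]. These works evaluate particular mechanisms. Montazeri *et al.* [6] studied how many observations anonymization can withstand, also measuring privacy by mutual information. Their adversary sees location traces rather than radio power.

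On the attack side, Ho *et al.* [7] and Fu *et al.* [8] gave methods for locating several co-channel emitters. The problem is related to super-resolution. Candès and Fernandez-Granda [9] recover well-separated sources. Chen and Moitra [10] construct special configurations of $N$ planar sources that need $\exp(\Omega(\sqrt N))$ samples. The Alexander–Hirschowitz theorem [11] shows that parameter counting predicts the rank of generic double-point interpolation, but gives no bound in the presence of noise.

Our theorems concern typical positions, identify the constant in the exponent, and optimize over the defender's scheme. We know of no earlier result of this kind. The main tool is a pair of log-determinant bounds for random two-dimensional interpolation, valid arbitrarily close to the critical density. In one dimension, square Vandermonde determinants can instead be handled by their product formula [12].

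Several ideas are borrowed. The monotonicity of entropy increments is from Kaimanovich and Vershik [13]. Conditioning on a few random coordinates follows Montanari [14]. Comparing Gaussian mixtures through matched moments is standard [15]. Lemma 12 adapts the Christoffel-function support estimator [16].

## III. System Model for Location Privacy in Shared Spectrum

### A. Basic Setting

The positions $X_1,\dots,X_N$ are independent and uniform on $\mathbb T=\mathbb R^2/\mathbb Z^2$. All devices share one channel. In slot $t$, device $n$ uses power $P_n^t\in[p_0,1]$. As in [1], the lower limit keeps the link usable.

Sensors move at height $h$ above the devices. With path-loss exponent $\alpha$, the normalized gain at horizontal offset $x$ is
$$g(x)=\frac{\alpha-2}{2\pi h^2}\sum_{j\in\mathbb Z^2}\Big(1+\frac{|x+j|^2}{h^2}\Big)^{-\alpha/2}.\tag{1}$$

**Assumption 1.** *The numbers $\alpha>2$, $\sigma>0$, $p_0\in(0,1)$ and $\beta>0$ are fixed as $N\to\infty$. The height satisfies $h\le1$ and $\nu:=\pi h^2N\ge N^\beta$.*

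### B. Attacks and Defenses

*1) Aggregate-RSS attack:* The adversary has $K\le(\log N)^{O(1)}$ sensors. In each slot it chooses their positions $z_j^t$, possibly at random and using past readings. It observes
$$Y_j^t=\frac1N\sum_{n=1}^N P_n^tA_{n,j}^t\,g(z_j^t-X_n)+\sigma Z_j^t,\tag{2}$$
where the $Z_j^t$ are independent standard Gaussians.

In the *no-fading* model, $A_{n,j}^t=1$. In the *Rayleigh* model, the $A_{n,j}^t$ are independent exponential variables of mean one. This independence also holds for sensors at the same point, which model antenna diversity.

The adversary may be told the positions of $J=o(N)$ *anchors*. These form a uniformly random set of devices, independent of everything else. The adversary is *unaided* if $J=0$. Its *view* $\mathcal V$ consists of the anchor data, its own randomness and the readings from $T$ slots.

*2) Power perturbation:* A *scheme* is any conditional law of the array $(P_n^t)$ given the positions. The adversary knows this law. The devices do not observe the adversary's choices, fading or noise.

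**Definition 1.** *A scheme is*

- *memoryless if the $P_n^t$ are i.i.d. over $n$ and $t$ and independent of the positions;*
- *frozen if $P_n^t=w_n$, where the $w_n$ are i.i.d. with a fixed bounded density and independent of the positions;*
- *local, or uncoordinated, if the pairs $(X_n,(P_n^t)_t)$ are i.i.d. over $n$.*

Constant power is memoryless. So is the perturbation of [1] when it is redrawn independently in each slot.

## IV. Privacy Thresholds

### A. Secure and Broken Schemes

Logarithms are natural. At a fixed *level* $\kappa>0$, the adversary listens for
$$T=\big\lceil e^{4\sqrt{\kappa\nu}}\big\rceil\tag{3}$$
slots. The *leakage* $\mathcal L$ is $I(X_n;\mathcal V)$, averaged over the anchor set and the non-anchor devices $n$.

**Definition 2 (Threshold).** *A scheme is secure at level $\kappa$ if $\mathcal L=O(1)$ for every adversary. It is broken at level $\kappa$ if some adversary outputs a region of area $o(1)$ that contains an expected fraction $1-o(1)$ of the non-anchor devices. It has threshold $\kappa^*$ if it is secure at all levels below $\kappa^*$ and broken at all levels above.*

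*Remarks.* A region of area at most $a<1$ contains an independent uniform point with probability at most $a$. By data processing, the expected fraction of non-anchor devices in the adversary's region is therefore at most
$$(\mathcal L+\log2)/\log(1/a).$$
So under a secure scheme, a region of vanishing area captures a vanishing fraction of the devices. In particular, $N$ guesses with accuracy $o(N^{-1/2})$ miss almost every device.

### B. Fourier Description of the Readings

Below, $C$ and $c$ are positive constants that may depend on the fixed parameters. Put $b=\alpha/2-1$, and let $\mathsf K_b$ be the modified Bessel function. The Fourier coefficients of $g$ are $\hat g(0)=1$ and
$$\hat g(\xi)=\frac{2(\pi h|\xi|)^b}{\Gamma(b)}\mathsf K_b(2\pi h|\xi|)\ge \frac{c\,e^{-2\pi h|\xi|}}{\sqrt{1+h|\xi|}}.\tag{4}$$
For fixed $\vartheta<1$, the series (1) is holomorphic on the tube $|\operatorname{Im}x|\le\vartheta h$. There it satisfies
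$$|g|/N\le C/\nu.\tag{5}$$

These formulas explain the scale (3). In $T$ slots the adversary can estimate frequencies up to about $\log T/(4\pi h)$, which gives about $\kappa N$ real coefficients. Each device has two unknown coordinates, and a secret mean power adds a third. The work lies in showing that this count is exact in the presence of noise, and that higher moments of the readings change it only as Table I shows.

## V. Sharp Thresholds for Power Perturbation

### A. Security Analysis

**Theorem 1.** *(Bounded leakage) Under Assumption 1, let $k=2$ for a memoryless scheme in either fading model, and let $k=3$ for a frozen scheme without fading. For $0<\epsilon\le1$ and $0<\kappa\le k-\epsilon$, every adversary satisfies*
$$\limsup_{N\to\infty}\mathcal L\le C\kappa.$$
*Here $C$ depends only on $\epsilon$, $p_0$ and, in the frozen case, the bound on the density.*

The proof shows that the view reveals almost nothing beyond slightly more than $\kappa N$ Fourier sums. The entropy of these sums is within a constant per coordinate of the Gaussian maximum. One device can therefore add only a bounded amount to it. Details are in Appendices A and B.

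### B. Attack Analysis

**Theorem 2.** *(Rayleigh fading) Under Assumption 1, an unaided adversary with $K=\lceil\log^2N\rceil$ sensors breaks*

*(a) every scheme at every $\kappa>2$, with a region of area $e^{-c\log^2N}$;*

*(b) every frozen scheme at every $\kappa>0$.*

Under fading, the $r$th cumulant of a reading is linear in the $r$th powers of the $P_n^t$. By combining cumulants, the adversary can replace each power by a polynomial in that power. A polynomial close to 1 on $[p_0,1]$ erases the perturbation. A sharply peaked polynomial isolates the devices with nearly the same frozen power.

**Theorem 3.** *(No fading) Under Assumption 1, an adversary with one sensor breaks*

*(a) every memoryless scheme at every $\kappa>2$, unaided;*

*(b) every local scheme at every $\kappa>3$, unaided;*

*(c) every scheme at every $\kappa>3$, with $\lceil N\log^2N/\sqrt\nu\,\rceil$ anchors;*

*(d) every scheme at every $\kappa>4$, unaided.*

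*In (a)–(c) the region has area at most $e^{-c\sqrt\nu}$.*

Appendix C proves both theorems. Together with Theorem 1, they give every entry of Table I.

## VI. Performance Implications

### A. The Throughput–Privacy Tradeoff

As in [1], let the throughput of a device be proportional to $\log(1+\mathrm{SINR})$, and let a group utility be a nonnegative combination of throughputs.

**Corollary 1.** *Under Assumption 1 and without fading, fix any $\eta\in(0,1-p_0]$. Frozen powers uniform on $[1-\eta,1]$ have threshold 3. They retain at least a fraction $1-\eta$ of every throughput and group utility obtained at constant full power. Under Rayleigh fading, constant full power already attains the largest possible threshold.*

*Proof.* Each signal falls by a factor of at least $1-\eta$ relative to its full-power value, meaning that it retains at least that fraction, and no interference term grows. Concavity gives $\log(1+(1-\eta)\gamma)\ge(1-\eta)\log(1+\gamma)$. The thresholds follow from Theorems 1–3. ∎

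Thus the size of a perturbation does not determine the exponent of the listening time. What matters is whether the perturbation is redrawn and whether the sensors see fading.

### B. Channel Selection and Scope

Suppose the devices choose among a fixed number $M$ of channels by any rule that does not observe the adversary, such as the learning rule of [1]. A sensor that adds its $M$ channel readings obtains (2) with noise variance $M\sigma^2$. Theorems 2 and 3 therefore still hold. Theorem 1 is a single-channel statement.

All results are asymptotic and determine $\log T$ to first order. The attacks assume that (1) is known exactly, and we do not claim that they are computationally efficient. The security theorem does not cover adversaries that separate devices by decoding or by hardware fingerprints.

## VII. Conclusion

In the dense aggregate-RSS model, co-channel interference alone protects locations for $\exp((4\sqrt2+o(1))\sqrt\nu)$ slots. Memoryless power perturbation does not change this exponent, and under independent Rayleigh fading no perturbation increases it. Without fading, a small one-time perturbation replaces $\sqrt2$ by $\sqrt3$. One case remains open: without fading or anchors, the best threshold for coordinated schemes is only known to lie between 3 and 4.

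## Appendix A: Random Interpolation Estimates

Fix $k\in\{1,2,3\}$ and $\epsilon\in(0,1)$, and let $m$ be large. Use the frequencies $\xi\in\mathbb Z^2$ with $|\xi|\le m$, omitting $0$ when $k=2$. Their number is $D\sim\pi m^2$.

Put $e_0=1$, and assign $\sqrt2\cos(2\pi\xi\cdot x)$ and $\sqrt2\sin(2\pi\xi\cdot x)$ to each pair $e_\xi,e_{-\xi}$. Define $\phi=(e_\xi/\omega_\xi)_\xi$ and a $D\times k$ matrix $V(x)$ as follows.

| $k$ | $\omega_\xi^2$ | Columns of $\sqrt D\,V$ |
|---|---|---|
| 1 | $1$ | $\phi$ |
| 2 | $\lvert\xi\rvert^2/m^2$ | $\partial_1\phi/(2\pi m),\ \partial_2\phi/(2\pi m)$ |
| 3 | $1+\lvert\xi\rvert^2/m^2$ | $\phi,\ \partial_1\phi/(2\pi m),\ \partial_2\phi/(2\pi m)$ |

For suitable orthogonal matrices $O_y$, all $r\ge0$ and all unit directions $u_i$,
$$D\int_{\mathbb T}VV^\top=I,\qquad V(x+y)=O_yV(x),\qquad\|\partial_{u_1}\cdots\partial_{u_r}V\|_F\le(2\pi m)^r.\tag{6}$$
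Write $V_i=V(X_i)$. All squares are closed and axis-parallel, with side at most 1.

**Lemma 1.** *Let $G$ be a trigonometric polynomial with frequencies $|\xi|\le6m$ and $|G|\le1$. If $B$ is a square of side $L/m$ and $x_0\in B$, then*
$$\frac1{|B|}\int_B\log\frac1{|G|}\le C\Big(L+\log\frac1{|G(x_0)|}\Big).$$

*Proof.* Put $\tau=12\pi m$ and $\ell=\sqrt2L/m$. For a unit vector $u$, let $f(t)=G(x_0+tu)$. The functions $f(z)e^{\pm i\tau z}$ are bounded in the upper and lower half-planes respectively. Since $\log|f|\le0$ on $\mathbb R$, the Poisson inequality gives, for $|z|=\ell$,
$$\log|f(z)|\le\tau\ell+\frac{|\operatorname{Im}z|}{4\pi\ell^2}\int_{-\ell}^{\ell}\log|f|.$$
Average over the circle and use subharmonicity at 0. This gives
$$\int_{-\ell}^\ell\log(1/|f|)\le2\pi^2\ell\big(\tau\ell+\log(1/|f(0)|)\big).$$
Now integrate in polar coordinates over the disc of radius $\ell$ about $x_0$, which contains $B$. ∎

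Take independent uniform points, some designated *hard* and the others *soft*. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $V_iV_i^\top$ over the two classes. Let $\Pi$ be the orthogonal projection onto $W=\ker\Sigma_1$. For $s\ge0$, put
$$R=\lim_{t\to\infty}(I+t\Sigma_1+e^s\Sigma_2)^{-1},\qquad\rho=\operatorname{tr}(V^\top RV),\qquad\mu(B)=D\int_B\rho.$$
Thus $R=(I+e^s\Pi\Sigma_2\Pi)^{-1}$ on $W$, $R=0$ on $W^\perp$, and $0\le\rho\le1$. A superscript $(i)$ means that point $i$ is deleted.

**Lemma 2.** *The random field $\rho$ is stationary, $0\le\operatorname{tr}(R^{(i)}-R)\le k$, and*
$$\mathbb E\mu(B)=|B|\,\mathbb E\operatorname{tr}R,\qquad\operatorname{Var}\mu(B)\le k|B|\sum_i\mathbb E\operatorname{tr}(R^{(i)}-R).$$

*Proof.* Stationarity and $\mu(\mathbb T)=\operatorname{tr}R$ follow from (6), and they give the mean. The matrix $R^{(i)}-R$ is positive semidefinite, with rank at most $k$ and norm at most 1. Hence $0\le\mu^{(i)}(B)-\mu(B)\le k$. The Efron–Stein inequality [17] gives
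$$\operatorname{Var}\mu(B)\le\sum_i\mathbb E(\mu^{(i)}(B)-\mu(B))^2\le k\sum_i\mathbb E(\mu^{(i)}(B)-\mu(B)).$$
Apply the formula for the mean to each term. ∎

For any orthogonal projection $\Pi$, let $G_\Pi=\det(V^\top\Pi V)$. It takes values in $[0,1]$ and satisfies the hypotheses of Lemma 1.

**Lemma 3.** *Let $L_0=60/\epsilon$. There is $c=c(\epsilon)>0$ with the following property. If $B$ has side $L/m$ with $L\in[L_0,2L_0]$, and $\|\Pi V\|_F^2$ has average at least $\epsilon$ on $B$, then $\max_BG_\Pi\ge c$.*

*Proof.* The case $k=1$ is immediate. Otherwise let $x_0$ be the lower-left corner of $B$, and put
$$\Phi(u)=D^{-1/2}\Pi\phi(x_0+u/m),\qquad\Psi(u)=\Pi V(x_0+u/m).$$
If $k=2$, subtract $\Phi(0)$ from $\Phi$. The columns of $\Psi$ are $\partial_1\Phi/2\pi$ and $\partial_2\Phi/2\pi$, together with $\Phi$ if $k=3$.

With $Q=[0,L]^2$, the hypothesis and (6) give three properties:

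1. Derivatives of $\Psi$ of order $r$ in unit directions have Frobenius norm at most $(2\pi)^r$.
2. For every unit vector $v$, $\int_Q|\Psi^\top v|^2\le m^2/D\le1$.
3. $\int_Q\|\Psi\|_F^2\ge\epsilon L^2$.

Suppose that $\max_BG_\Pi\to0$ along a sequence of examples. Enumerate the Taylor coefficients of $\Phi$ at 0. Embed their span isometrically in $\ell^2$ so that the $j$th coefficient uses only the first $j$ coordinates. By property 1, a diagonal subsequence converges locally uniformly with all derivatives. We may also assume that $L$ converges. The limit satisfies properties 1–3, with upper bound 1 in property 2. Moreover, $\Phi,\partial_1\Phi,\partial_2\Phi$ are linearly dependent throughout $Q$.

If $\Phi$ and $\partial_1\Phi$ are independent somewhere in $Q$, then $\partial_2\Phi=a\Phi+b\,\partial_1\Phi$ on an open set, with smooth $a$ and $b$. Otherwise $\partial_1\Phi=a\Phi$ on an open set where $\Phi\ne0$. Differentiate the relation at a point $u_0\in Q$ of that set. In either case, all derivatives of $\Phi$ of order at most $r$ at $u_0$ lie in the span $E$ of the pure derivatives in one variable, of orders $0,\dots,r$. Thus $\dim E\le r+1$.

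Take $r=\lceil50L\rceil$. By Taylor's theorem, the component of $\Psi$ orthogonal to $E$ has norm at most $(2\pi\sqrt2L)^r/r!\le2^{-r}$ on $Q$. Apply property 2 to an orthonormal basis of $E$. With property 3, this gives
$$\epsilon L^2\le r+1+L^24^{-r}\le50L+3.$$
This contradicts $L\ge60/\epsilon$. ∎

**Lemma 4.** *Let $kn\le(1-\epsilon)D$, and let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf V=[V_1,\dots,V_n]$. Then*
$$\mathbb E\int_{\mathbb T}\log(1/G_\Pi)\le C,\qquad\mathbb E\log\det(\mathbf V^\top\mathbf V)\ge-Cn,$$
*where $C$ depends only on $\epsilon$.*

*Proof.* Make all points hard, so that $R=\Pi$. Call a square *rich* if $\mu(B)\ge\epsilon D|B|/2$, and *poor* otherwise. The whole torus is always rich. Lemma 2 and Chebyshev's inequality give
$$\Pr(B\text{ is poor})\le\frac{12}{\epsilon^2D|B|}.\tag{7}$$

Use Lemma 3 with $\epsilon/2$. Put $\ell_j=m2^{-j}$, and let $j_0$ be the largest $j$ with $\ell_j\ge L_0$. Every rich dyadic square of level $j\le j_0$ contains a rich one of level $j_0$, and hence a point where $G_\Pi\ge c$. By Lemma 1, the average of $\log(1/G_\Pi)$ on the level-$j$ square is at most $C\ell_j$.

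Assign each $x$ to its smallest rich dyadic square of level at most $j_0$. That square either has level $j_0$ or has a poor child. By (7),
$$\mathbb E\int\log(1/G_\Pi)\le C\ell_{j_0}+\sum_{j<j_0}C\ell_j\cdot\ell_j^{-2}\le C.$$

Finally, Gram–Schmidt gives $\det(\mathbf V^\top\mathbf V)=\prod_iG_{\Pi_{i-1}}(X_i)$, where $\Pi_{i-1}$ is built from the first $i-1$ points. Apply the first bound to each factor. ∎

**Lemma 5.** *If $k\in\{2,3\}$ and $kn\ge(1+\epsilon)D$, then*
$$\mathbb E\log\det\Big(e^{-D}I+\sum_{i\le n}V_iV_i^\top\Big)\ge-CD,$$
*where $C$ depends only on $\epsilon$.*

*Proof.* Let $q=\lfloor\epsilon D/200\rfloor$. For $0\le j\le q$, consider the system with $\lfloor D/k\rfloor-2q+j$ hard points and $56q+j$ soft points. It uses at most $\min(n,D)$ points. By Lemma 4, the hard columns are almost surely independent, so $\dim W\le7q$. Let $d_j(s)=\mathbb E\operatorname{tr}R$, which is nonincreasing in $j$.

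*Step 1: $\rho$ is usually small.* Add one more soft point $X$, obtaining $R^+$. Put $M=e^sV(X)^\top RV(X)$. The Woodbury identity gives
$$e^sV(X)^\top R^+V(X)=M(I+M)^{-1}.$$
The traces of $e^sV_i^\top R^+V_i$, summed over all soft points including $X$, equal $\dim W-\operatorname{tr}R^+\le7q$. By exchangeability, $\mathbb E\operatorname{tr}[M(I+M)^{-1}]\le1/8$. This trace is at least $1/2$ when $\operatorname{tr}M\ge1$. Stationarity now gives
$$\Pr(\rho(x)\ge e^{-s})\le1/4\quad\text{for every }x.\tag{8}$$

*Step 2: a recursion for $d_j$.* Put $L=c_1\min(s,m)$, with $c_1\le1$ a small constant. Suppose that $L\ge1$ and $d_q\ge D/L^2$, and let $B$ have side $L/m$.

If $\mu(B)\ge d_j|B|/2$, then $\max_B\rho\ge1/(2L^2)$. By Lemma 1, $\log(1/\rho)$ then has average at most $CL\le s/2$ on $B$. So $\rho\ge e^{-s}$ on at least half of $B$. By (8), this happens with probability at most $1/2$. Therefore
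$$\operatorname{Var}\mu(B)\ge d_j^2|B|^2/8.$$

For $j\ge1$, deleting one point of either class raises $\mathbb E\operatorname{tr}R$ by at most $d_{j-1}-d_j$. Lemma 2 thus bounds the variance by $3|B|D(d_{j-1}-d_j)$. Hence
$$d_{j-1}\ge d_j(1+\lambda d_j),\qquad\lambda=|B|/(24D).$$
Since $\lambda d_j\le1$, we get $1/d_j-1/d_{j-1}\ge\lambda/2$. Summing gives $d_q\le2/(\lambda q)\le CD/L^2$.

Also $d_q\le D$ always. In all cases, therefore,
$$d_q(s)\le CD\min(1,s^{-2})+C.\tag{9}$$

*Step 3: integration.* Take $j=q$. The function $\log\det_W(e^{-s}I+\Pi\Sigma_2\Pi)$ is nonnegative at $s=0$ and has derivative $-\operatorname{tr}R$. By (9), its expectation at $s=D$ is at least $-CD$. Taking a Schur complement gives
$$\det(e^{-D}I+\Sigma_1+\Sigma_2)\ge{\det}_{W^\perp}(\Sigma_1)\,{\det}_W(e^{-D}I+\Pi\Sigma_2\Pi).$$
The first factor is the Gram determinant of the hard columns, which Lemma 4 controls. Adding the unused points only increases the left side. ∎

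**Lemma 6.** *Obtain $F$ from the map $(x,w,z)\mapsto\sum_iw_i\phi(x_i)+\delta z$ by keeping $d$ outputs and fixing all but $d$ scalar inputs. If $a$ of the free inputs are position coordinates, then every measurable $f\ge0$ satisfies*
$$\int f(F)\,|\det F'|\le8^dm^a\int_{\mathbb R^d}f.$$

*Proof.* Replace each free position coordinate $x$ by the variable $e^{2\pi ix}$. The equations $F=y$ become Laurent polynomial equations. Their exponent vectors $\gamma$ lie in the polytope
$$\sum_{\text{positions}}\frac{|\gamma_i|}{2m}+\sum_{\text{other inputs}}|\gamma_i|\le2.$$
Its volume is $4^d(2m)^a/d!$. The Bernstein–Kushnirenko theorem [18] bounds the number of isolated solutions in $(\mathbb C\setminus\{0\})^d$ by $d!$ times this volume. Real solutions with $\det F'\neq0$ are isolated, and inputs with a vanishing free $w$ or $z$ coordinate form a null set. The area formula finishes the proof. ∎

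## Appendix B: Proof of Theorem 1

Let $\Theta_i=(X_i,w_i)$. Here $w_i=1$ when $k=2$, and $w_i$ is the frozen power when $k=3$. Put $S_n=\sum_{i\le n}w_i\phi(X_i)$, and write $\mathcal H$ for differential entropy.

**Lemma 7.** *Suppose that $\epsilon\le1/2$ and $n_0:=\lceil(1+\epsilon)D/k\rceil\le(1-\epsilon)n$. There is an independent centered Gaussian vector $Z$ such that*
$$\mathbb E|Z|^2\le nD^2e^{-D},\qquad I(\Theta_1;S_n+Z)\le CD/n.$$

*Proof.* Let $\delta^2=De^{-D}$, and let $f$ be the density of $\tilde S=S_{n_0}+\delta Z_0$, with $Z_0$ standard Gaussian. View $\tilde S$ as a function of its $kn_0+D$ independent scalar inputs, each of which has a bounded density. Let $\mathcal J$ be its Jacobian, with the position columns divided by $m$. Then
$$\mathcal J\mathcal J^\top\succeq p_0^2D\Big(e^{-D}I+\sum_{i\le n_0}V_iV_i^\top\Big).$$

For a set $I$ of $D$ inputs, condition on the other inputs and apply Lemma 6. This gives $\mathbb E[f(\tilde S)|\det\mathcal J_I|]\le C^D$. There are at most $2^{kn_0+D}$ such sets. By Cauchy–Binet,
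$$\mathbb E\big[f(\tilde S)\sqrt{\det\mathcal J\mathcal J^\top}\big]\le C^D.$$
Jensen's inequality and Lemma 5 now give $\mathcal H(\tilde S)\ge\frac D2\log D-CD$.

Let $r=\lfloor(1-\epsilon)n/n_0\rfloor$, give $Z$ covariance $r\delta^2I$, and put $\mathcal H_j=\mathcal H(S_j+Z)$. The entropy power inequality [19] says that $e^{2\mathcal H/D}$ is superadditive over independent sums. Applied to $r$ copies of $\tilde S$, it gives
$$\mathcal H_{rn_0}\ge\tfrac D2\log n-CD.$$
Coordinate $\xi$ of $S_n+Z$ has variance at most $3n/\omega_\xi^2$, and $\sum_\xi\log(1/\omega_\xi)\le CD$. Hence
$$\mathcal H_n\le\tfrac D2\log n+CD.$$
The increment $\mathcal H_j-\mathcal H_{j-1}$ equals $I(\Theta_1;S_j+Z)$, which is nonincreasing in $j$ by data processing. The last increment is therefore at most $CD/(n-rn_0)\le CD/(\epsilon n)$. ∎

Fix $\vartheta<1$. For two configurations of the $N$ devices, with Fourier sums $S$ and $S'$, put
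$$\Delta=2|S-S'|+2N\sum_{|\xi|>m}e^{-2\pi\vartheta h|\xi|}.$$
Suppose that $\psi$ is periodic, and is holomorphic and bounded by 1 on the tube in (5). Shifting contours gives $|\hat\psi(\xi)|\le e^{-2\pi\vartheta h|\xi|}$. Use this bound for $|\xi|>m$ and Cauchy–Schwarz for $|\xi|\le m$. We obtain
$$\Big|\sum_nw_n\psi(x_n)-\sum_nw_n'\psi(x_n')\Big|\le\Delta.\tag{10}$$
When $k=2$, the constant Fourier term cancels.

Call a configuration *regular* if $N^{-1}\sum_ng(z-x_n)\le3$ for all $z$. For random positions and fixed $z$, this sum has mean 1 and terms in $[0,C/\nu]$. It is also $N^C$-Lipschitz in $z$. A Chernoff bound on a net of polynomial size shows that the probability of irregularity is at most $e^{-c\nu}$.

**Lemma 8.** *For two regular configurations and any sensor positions, the densities $p,p'$ of one slot's readings satisfy*
$$\mathrm{KL}(p\|p')\le e^{CK^3}\big(\Delta^2+e^{-\nu^{3/5}}\big).$$
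*For arbitrary configurations, $\mathrm{KL}(p\|p')\le N^C$.*

*Proof.* Let $U,U'\in\mathbb R^K$ be the readings before Gaussian noise is added. Convexity gives $\mathrm{KL}\le\mathbb E|U-U'|^2/(2\sigma^2)\le N^C$. In the frozen case, $U$ and $U'$ are deterministic, so (5) and (10) give $\mathrm{KL}\le CK\Delta^2$.

In the memoryless case, let $M(v)=\mathbb Ee^{v\cdot U}$, define $M'$ likewise, and put $\Lambda=\nu^{1/3}$. Both fading models satisfy $\mathbb Ee^{uA}\le e^{2u}$ for $0\le u\le1/2$. Regularity therefore gives
$$|M(v)|,|M'(v)|\le e^{6K|\operatorname{Re}v|}\qquad\text{for }|\operatorname{Re}v|\le c\nu.\tag{11}$$

For complex $v$ with $|v|\le C\Lambda$, define
$$\psi_v(x)=\log\mathbb E\exp\Big(\frac PN\sum_jv_jA_j\,g(z_j-x)\Big).$$
By (5), the expectation is $1+O(K\Lambda/\nu)$ on the tube. So $\psi_v$ is holomorphic and bounded by 1 there. Independence across devices gives $M(v)=\exp\sum_n\psi_v(x_n)$. By (10) and (11),
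$$|M(v)-M'(v)|\le e^{6K|\operatorname{Re}v|}\Delta.\tag{12}$$

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_K)$. Then
$$p(y)/\gamma(y)=\mathbb E\exp\big(y\cdot U/\sigma^2-|U|^2/(2\sigma^2)\big).$$
By Jensen's inequality, this ratio is at least $e^{-CK(1+|y|)}$, and the same holds for $p'$.

For $|y|\le\Lambda$, the ratio also equals $\mathbb EM(y/\sigma^2+i\zeta/\sigma)$, where $\zeta$ is standard Gaussian. Use (12) when $|\zeta|\le\Lambda$ and (11) otherwise. This gives
$$|p-p'|(y)\le\gamma(y)e^{CK|y|}\big(\Delta+e^{-\nu^{3/5}}\big).$$
The divergence is the integral of $p\log(p/p')-p+p'$, which is at most $(p-p')^2/p'$ pointwise. So the set $|y|\le\Lambda$ contributes at most $e^{CK^3}(\Delta^2+e^{-\nu^{3/5}})$.

Outside this set, $p\le\gamma(0)$ gives $\log(p/p')\le CK(1+|y|^2)$. By (11) and Chernoff's bound in each coordinate, both laws give $|y|>\Lambda$ probability at most $e^{-\nu^{0.65}}$. Their fourth moments are $O(K^2)$. Cauchy–Schwarz bounds the remaining contribution by $e^{-\nu^{3/5}}$. ∎

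*Proof of Theorem 1.* Put $\epsilon'=\epsilon/10$, $\kappa'=(1+\epsilon')\kappa$ and $\pi m^2=\kappa'N$. Choose $\vartheta<1$ with $\vartheta\sqrt{\kappa'}>\sqrt\kappa$. Fix the anchor set. Since $(1+\epsilon')^2\kappa/k<1-\epsilon'$, Lemma 7 applies with $\epsilon'$ to the $N-J$ other devices.

Let $\mathcal G$ consist of their noisy Fourier sum and the anchors' values $\Theta_i$. Let $\Theta'$ be a conditionally independent copy of the whole configuration $\Theta$ given $\mathcal G$. For a non-anchor device $n$, the chain rule and convexity give
$$I(X_n;\mathcal V)\le I(X_n;\mathcal G)+I(\Theta;\mathcal V\mid\mathcal G)\le\frac{CD}{N-J}+\mathbb E\,\mathrm{KL}(\mathbb P_\Theta\|\mathbb P_{\Theta'}).$$
Here $\mathbb P_\Theta$ is the law of the view given $\Theta$.

The two configurations share their anchors and their noisy sum, so $\mathbb E|S-S'|^2\le4\mathbb E|Z|^2$. Hence
$$\mathbb E\Delta^2\le N^C\big(e^{-D}+e^{-4\vartheta\sqrt{\kappa'\nu}}\big).$$
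Lemma 8 is uniform in the sensor positions. The chain rule over slots therefore bounds the expected divergence, for any adaptive adversary, by
$$T\Big[e^{CK^3}\big(\mathbb E\Delta^2+e^{-\nu^{3/5}}\big)+N^Ce^{-c\nu}\Big].$$
This tends to zero because $K^3+\log N=o(\sqrt\nu)$. Finally, $D/(N-J)\to\kappa'\le2\kappa$. ∎

## Appendix C: Proofs of Theorems 2 and 3

An overline denotes an average over the $T$ slots.

**Lemma 9.** *Let $\pi m^2=\kappa'N$ with $0<\kappa'<\kappa$. Without fading, take $K=1$ and $Q(p)=p$. Under Rayleigh fading, take $K=\lceil\log^2N\rceil$ and any polynomial $Q$ of degree at most $K$ with $Q(0)=0$ and absolute coefficient sum at most $5^K$. For every scheme, the adversary can form $\hat S_Q$ with*
$$\mathbb E\Big|\hat S_Q-\sum_n\overline{Q(P_n)}\,\phi(X_n)\Big|^2\le e^{-c\sqrt\nu}.$$
*The same readings serve for all such $Q$.*

*Proof.* In each slot, place all sensors at one fresh uniform point $z^t$. Condition on all device positions and powers. Under Rayleigh fading, given $z^t$, the $K$ readings are i.i.d. with $r$th cumulant
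$$(r-1)!\,N^{-r}\sum_n(P_n^t)^rg(z^t-X_n)^r+\sigma^2\mathbf 1_{r=2}.$$
For $r=1$, this formula also holds without fading.

For $r\le K$, the moment–cumulant formula gives an unbiased estimate of the first term:
$$c_r^t=\sum_{\{B_1,\dots,B_\ell\}}(-1)^{\ell-1}(\ell-1)!\prod_{j\le\ell}(Y_j^t)^{|B_j|}-\sigma^2\mathbf 1_{r=2}.$$
The sum runs over partitions of $\{1,\dots,r\}$, with blocks ordered by their least elements. There are at most $r^r$ partitions, and $\|(Y_j^t)^s\|_2\le(Csh^{-2})^s$. Hence $\mathbb E(c_r^t)^2\le N^{CK}$.

Since $g^r$ is even, the statistic
$$\frac{N^r}{(r-1)!\,\widehat{g^r}(\xi)\,T}\sum_tc_r^t\,e_\xi(z^t)$$
is unbiased for $\sum_n\overline{P_n^r}\,e_\xi(X_n)$. Its summands are conditionally independent.

All Fourier coefficients of $g$ are positive and $\hat g(0)=1$, so $\widehat{g^r}\ge\hat g$. By (4), the variance of the statistic is at most $N^{CK}e^{4\sqrt{\kappa'\nu}}/T$. Combine these estimates using the coefficients of $Q$ and the factors $1/\omega_\xi$. The claim follows because $K\log N=o(\sqrt\nu)$. ∎

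Let $\delta\le p_0/2$ with $1/\delta$ an integer, and let $[x]$ be the grid square of side $\delta$ containing $x$. We again write $S_n=\sum_{i\le n}w_i\phi(X_i)$, with $w_i=1$ if $k=2$. If $k=3$, the weights $w_i\in[p_0,1]$ may now depend arbitrarily on each other and on the positions.

**Lemma 10.** *Let $k\in\{2,3\}$ and $kn\le(1-\epsilon)D$. If $\mathbb E|\hat S-S_n|^2\le\delta^2$, then*
$$H([X_1],\dots,[X_n]\mid\hat S)\le CD\log D.$$

*Proof.* Write $S_n=F(\Theta)$, where $\Theta$ has $d=kn$ free coordinates. Quantize each coordinate at scale $\delta$, and resample it uniformly in its interval to obtain $\Theta'$. The new positions are still i.i.d. uniform, and the new weights lie in $[p_0/2,2]$. Moreover,
$$\mathbb E|F(\Theta')-\hat S|^2\le\tau^2,\qquad\tau=D^C\delta.$$

Let $\operatorname{Jac}F=\sqrt{\det(F'^\top F')}$. By Cauchy–Binet, it is at most the sum of the absolute values of the $d\times d$ minors of $F'$. Applying Lemma 6 to each minor gives, for every $y$,
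$$\int\operatorname{Jac}F(\theta)\,e^{-|F(\theta)-y|^2/\tau^2}d\theta\le2^D(8m\sqrt\pi\,\tau)^d=:\mathcal Z.$$
The integrand divided by $\mathcal Z$ is thus a subprobability density. Gibbs' inequality gives
$$\mathcal H(\Theta'\mid\hat S)\le\log\mathcal Z+1-\mathbb E\log\operatorname{Jac}F(\Theta').$$

The columns of $F'$ are those of $\mathbf V$, multiplied by factors of at least $p_0/2$. By Lemma 4, the right side is at most $d\log\delta+CD\log D$. The left side equals $d\log\delta$ plus the conditional entropy of all the quantized coordinates. ∎

**Lemma 11.** *Let $k\in\{2,3\}$ and $\pi m^2=\kappa'N$ with $\kappa'>k$. Suppose that the adversary has $\hat S$ with $\mathbb E|\hat S-S_N|^2\le\delta^4$, where $\log N=o(\log(1/\delta))$. Suppose also that either*

*(a) the pairs $(X_i,w_i)$ are i.i.d., or*

*(b) there are $J$ anchors and $N\log N=o(J\log(1/\delta))$.*

*Then the adversary can capture an expected fraction $1-o(1)$ of the non-anchor devices in a region of area at most $N\delta$.*

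*Proof.* For each device, list the cells of posterior probability at least $\delta$. Their total area is at most $\delta$. By Markov's inequality, the list misses the device with probability at most $H/\log(1/\delta)$, where $H$ is the conditional entropy of its cell. It therefore suffices to obtain $H=o(\log(1/\delta))$ on average.

(a) Extend the sequence to $n=\lfloor(1+\epsilon)N\rfloor$ i.i.d. pairs, with $\epsilon$ so small that Lemma 10 applies. Let $Z\sim\mathcal N(0,\delta^2I/D)$ and $H_j=H([X_1]\mid S_j+Z)$. By data processing, $H_j$ is nondecreasing in $j$.

Expand the joint entropy in decreasing order of index. In term $j$, condition further on the full pairs of index greater than $j$. This gives
$$CN\log N\ge H([X_1],\dots,[X_n]\mid S_n+Z)\ge\sum_{j\le n}H_j\ge(n-N)H_N.$$
So $H_N=O(\log N)$.

The adversary applies the resulting list rule to $\hat S+Z$ in place of $S_N+Z$. Jointly with the positions, the two laws differ in total variation by at most $\sqrt D\,\mathbb E|\hat S-S_N|/\delta=o(1)$.

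(b) Order the devices uniformly at random. Consider the entropy of the next cell given $\hat S$, the ordering and the previous cells. By symmetry and conditioning, these $N$ entropies are nonincreasing. By Lemma 10, their sum is at most $CN\log N$. After $J$ anchors, the next entropy is therefore at most $CN\log N/J$. ∎

**Lemma 12.** *Let $k=1$, $n\le(1-\epsilon)D$ and $\Sigma=\sum_{i\le n}w_iV_iV_i^\top$, with arbitrary random $w_i\ge0$. Let $\hat\Sigma$ be symmetric, and let $\mathcal E$ be the event $\|\hat\Sigma-\Sigma\|\le\delta$. On $\mathcal E$, the region*
$$\mathcal A=\{x:V(x)^\top(\hat\Sigma+2\delta I)^{-1}V(x)\le2/p_0\}$$
*contains every $X_i$ with $w_i\ge p_0/2$. For small $\delta$, $\mathbb E[|\mathcal A|\mathbf 1_{\mathcal E}]\le C/\log(1/\delta)$.*

*Proof.* On $\mathcal E$,
$$w_iV_iV_i^\top+\delta I\preceq\hat\Sigma+2\delta I\preceq\Sigma+3\delta I.$$
The first inequality bounds the quadratic form at $X_i$ by $1/w_i$. The second shows that the inverse dominates $\Pi/(3\delta)$, with $\Pi$ as in Lemma 4. Thus $\mathcal A\subseteq\{G_\Pi\le6\delta/p_0\}$. Apply Lemma 4 and Markov's inequality. ∎

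The entries of $VV^\top$ have frequencies at most $2m$ and are bounded by 1. So whenever $4\pi m^2=\kappa'N$ with $\kappa'<\kappa$, Lemma 9 at radius $2m$ estimates the matrix
$$\sum_n\overline{Q(P_n)}\,V_nV_n^\top\tag{13}$$
with mean square error at most $e^{-c\sqrt\nu}$.

*Proof of Theorem 2.* (a) Choose $2<\kappa'<\kappa$, take $k=2$, and let $Q(p)=1-(1-p)^K$. On $[p_0,1]$ we have $|Q-1|\le(1-p_0)^K$. Whatever the scheme, Lemma 9 therefore estimates $\sum_n\phi(X_n)$ with mean square error at most $e^{-c\log^2N}$. Apply Lemma 11(a) with $w_i=1$ and $\log(1/\delta)$ a small multiple of $\log^2N$.

(b) Take $k=1$ and $4\pi m^2=\kappa N/2$, so that $D\sim\kappa N/8$. Let $\ell=\lfloor(K-1)/2\rfloor$. Choose a grid of $O(\log N)$ points $u\in[0,1]$ such that every point of $[0,1]$ is within $1/(2\sqrt\ell)$ of the grid. Put
$$Q_u(p)=p\,(1-(p-u)^2)^\ell.$$
Every device has $Q_u(w_n)\ge p_0/2$ for some $u$.

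Fix $\eta>0$ such that $\Pr(|w_1-u|\le\eta)\le\kappa/32$ for all $u$. With probability $1-o(1)$, each set $I_u=\{n:|w_n-u|\le\eta\}$ has at most $D/2$ elements. These sets are independent of the positions.

Devices outside $I_u$ contribute at most $Ne^{-\ell\eta^2}$ in norm to (13). Hence, with probability $1-o(1)$, the adversary knows all the matrices $\sum_{n\in I_u}Q_u(w_n)V_nV_n^\top$ to within $\delta=e^{-c\log^2N}$.

Apply Lemma 12 to each $I_u$, conditionally on the weights. On the events above, the union of the regions contains every device. Its expected area, restricted to these events, is $O(1/\log N)$. The adversary outputs the union if it is defined and has area at most $(\log N)^{-1/2}$, and outputs the empty set otherwise. ∎

*Proof of Theorem 3.* Use Lemma 9 with $Q(p)=p$, and let $\log(1/\delta)$ be a small multiple of $\sqrt\nu$.

(a) Take $k=2$ and $2<\kappa'<\kappa$. Each $\overline{P_n}$ has the same mean $\mathbb EP$ and variance at most $1/T$. So $\hat S_Q/\mathbb EP$ estimates $\sum_n\phi(X_n)$ with mean square error at most $e^{-c\sqrt\nu}$. Apply Lemma 11(a).

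(b), (c) Take $k=3$, $3<\kappa'<\kappa$ and $w_n=\overline{P_n}$. Apply Lemma 11(a) for (b) and Lemma 11(b) for (c).

(d) Take $k=1$ and $4\pi m^2=\kappa'N$ with $4<\kappa'<\kappa$. Then $N\le(1-\epsilon)D$ for some fixed $\epsilon>0$. Apply Lemma 12 to the estimate of (13). With probability $1-o(1)$, the region contains every device and has area at most $\nu^{-1/3}$. The adversary outputs it if it is defined and this area bound holds, and outputs the empty set otherwise. ∎

## References

[1] M. Zhang, J. Chen, S. He, L. Yang, X. Gong, and J. Zhang, "Privacy-preserving database assisted spectrum access for industrial Internet of Things: A distributed learning approach," *IEEE Trans. Ind. Electron.*, DOI 10.1109/TIE.2019.2938491.

[2] T. Jiang, H. J. Wang, and Y.-C. Hu, "Preserving location privacy in wireless LANs," in *Proc. ACM MobiSys*, 2007.

[3] R. El-Badry, A. Sultan, and M. Youssef, "HyberLoc: Providing physical layer location privacy in hybrid sensor networks," in *Proc. IEEE ICC*, 2010.

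[4] J. Li and U. Mitra, "Channel state information-free location-privacy enhancement: Fake path injection," arXiv:2307.05442.

[5] U. A. Khan, L. Ho, H. Claussen, M. F. Flanagan, and C. Kundu, "Location privacy for ISAC systems: Rate, sensing, and privacy tradeoff," arXiv:2611.21494.

[6] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," arXiv:1610.05210.

[7] I. W.-H. Ho, B. J. Ko, and M. Zafer, "Blind estimation of transmit-power for multiple wireless sources," in *Proc. IEEE MILCOM*, 2008.

[8] X. Fu, N. D. Sidiropoulos, J. H. Tranter, and W.-K. Ma, "A factor analysis framework for power spectra separation and multiple emitter localization," *IEEE Trans. Signal Process.*, vol. 63, no. 24, 2015.

[9] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," arXiv:1203.5871.

[10] S. Chen and A. Moitra, "Algorithmic foundations for the diffraction limit," arXiv:2004.07659.

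[11] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, vol. 4, 1995.

[12] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[15] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[16] J. B. Lasserre and E. Pauwels, "The empirical Christoffel function with applications in data analysis," *Adv. Comput. Math.*, vol. 45, 2019.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

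[18] D. N. Bernstein, "The number of roots of a system of equations," *Funct. Anal. Appl.*, vol. 9, 1975.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
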